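\documentclass[12pt,reqno,oneside]{amsart}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}
\newcommand{\cD}{\mathcal D}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\newcommand{\cS}{\mathcal S}
\newcommand{\chif}{\chi_{\mathrm{flat}}}

\begin{document}

\title[Volatility in the Cournot game with local competition]
{Staircase Output and Anomalous Volatility in the Gibbsian Cournot Game with Local Competition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Agents on a torus of side $L$ and dimension $d\ge3$ buy or sell, subject to Cournot competition of strength $b$ and a nearest-neighbor aligning interaction of strength $\delta$. Volatility can be defined by the curvature of the infinite-agent free energy, or by the variance per agent of total output. We show that the two definitions disagree at sufficiently low temperature. If $b<4\delta$ and the net demand $h$ ranges over a closed subinterval of $(-b,b)$, the variance per agent converges in measure to a constant exponentially smaller than the free energy predicts, and output rises in jumps of about one layer of agents. For $h=0$ and $d=3$ there are three low-temperature regimes. The variance per agent tends to the small constant for even $L$. For odd $L$ it diverges linearly if $b<4\delta$, and it tends to the free energy value if $b>4\delta$. The limit law of the output is found in each regime.
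\end{abstract}

\maketitle

\section{Introduction}

When the agents of a potential game \cite{MS} adjust their decisions with random errors, the natural equilibrium is a Gibbs measure. Campbell \cite{C} developed this view for the Cournot oligopoly, which becomes an antiferromagnetic Curie--Weiss model. He computed its \emph{volatility}, written both as the second derivative of the infinite-agent free energy and as the limiting variance per agent of total output. He also proposed adding increased local competition, in the form of a nearest-neighbor aligning term, as a source of phase transitions.

This paper asks whether the two expressions for the volatility still agree once local competition is added. The question matters for the interpretation of the model. One expression measures the response of a large market to a change in demand, and the other measures the fluctuations seen at fixed demand.

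We find that in dimension three or more, on a torus, at low temperature and moderate demand, they need not agree. This happens at parameters where the free energy is a quadratic polynomial in the demand and shows no singularity. Buyers and sellers separate into two slabs with rigid boundaries. If the global competition is below an explicit threshold, the market can follow demand only by converting whole layers of agents, and it hardly fluctuates between conversions. In a balanced market the order of magnitude of the volatility then depends on whether the number of agents is even or odd. In three dimensions we show that the threshold is sharp in the low-temperature limit.

In statistical mechanics the model is the Ising model in a \emph{Gaussian ensemble}, a notion studied by Challa and Hetherington \cite{CH} and, at the level of large deviations, in \cite{CETT}. Phase separation in $d\ge3$ is described by the Wulff construction \cite{B,CP}. These theories determine logarithms of partition functions to orders $L^d$ and $L^{d-1}$, whereas the volatility is decided at order $L^{d-2}$ and below. The closest rigorous works I know concern effective interface models. Bodineau, Schonmann and Shlosman \cite{BSS} proved that a volume-constrained solid-on-solid surface has a facet, up to one undetermined monolayer. Ioffe and Shlosman \cite{IS} coupled a pinned solid-on-solid surface to Bernoulli bulk fields and proved that monolayers appear through a sequence of first-order transitions. The competition between step energy and a quadratic volume cost is already present in their work, and its analogue for droplets is in \cite{BCK}. Oscillations in the slab part of the lattice gas equation of state were found by Maeritz and Oettel \cite{MO} in a density functional approximation. Here we treat the full spin system, with overhangs and bulk contours, and obtain limit laws and variances.

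The proofs use Dobrushin's decomposition of an interface into walls \cite{D}, with bulk clusters attached to the walls as in \cite{HKZ}. The threshold comes from the edge-isoperimetric inequality of Bollob\'as and Leader \cite{BL}. The results are stated in Sections \ref{S:stair} and \ref{S:balanced} and proved in the appendices.

\section{The Game and Its Two Volatilities}

Place $n=L^d$ agents on the torus $\Z_L^d$, and let $A=L^{d-1}$ be the number of agents in one layer. Agent $i$ sells ($\sigma_i=1$) or buys ($\sigma_i=-1$), and $M=\sum_i\sigma_i$ is the total output. The potential is
\begin{equation}\label{E:V}
V(\sigma)=-\frac bnM^2+hM+\delta\sum_{\br{i,j}}\sigma_i\sigma_j ,
\end{equation}
where $b,\delta>0$, each pair of nearest neighbors is counted once, and $h$ is the demand intercept net of marginal cost. This is the two-action game with local competition of \cite[Sections 3 and 4]{C}, placed in dimension $d$. Write $\br\cdot$ for the average in the Gibbs measure proportional to $e^{\beta V}$, and set
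\[
J=2\beta\delta,\qquad \kappa=\beta b,\qquad m=\frac h{2b}.
\]
Let $\partial\sigma$ be the set of \emph{broken} edges, those whose endpoints disagree. Up to a constant factor, the Gibbs weight is
\begin{equation}\label{E:weight}
\exp\left(-J|\partial\sigma|-\kappa(M-nm)^2/n\right).
\end{equation}

Let $m_*$ and $\chi_*$ be the magnetization and the susceptibility $\sum_j\operatorname{Cov}(\sigma_0,\sigma_j)$ of the plus phase of the zero-field Ising model on $\Z^d$ with coupling $\beta\delta$. For large $J$, both $1-m_*$ and $\chi_*$ are positive and at most $e^{-cJ}$ \cite[Section 5.7.4]{FV}.

The large deviation rate function of $M/n$ in the Ising model vanishes on $[-m_*,m_*]$. By Varadhan's lemma, the free energy $F(h)=\lim(\beta n)^{-1}\ln\sum_\sigma e^{\beta V}$ therefore equals $F(0)+h^2/(4b)$ for $|h|\le2bm_*$. Inside this interval the two volatilities are
\begin{equation}\label{E:two}
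\frac1\beta F''(h)=\frac1{2\kappa}
\qquad\text{and}\qquad
\chi_L(h)=\frac{\br{M^2}-\br M^2}{n}.
\end{equation}
Convexity gives $\br M/n\to F'(h)$, and $\partial_h\br M/n=\beta\chi_L$. Hence the average of $\chi_L$ over any fixed subinterval tends to $1/(2\kappa)$.

\section{Example: Output as a Function of Demand}\label{S:stair}

If sellers predominate in a slab of $x$ layers and buyers predominate elsewhere, the output is about $m_*(2x-L)A$. The thickness that meets the target $nm$ in \eqref{E:weight} is therefore
\[
u=\frac L2\left(1+\frac m{m_*}\right).
\]
Let $\|u\|$ be the distance from $u$ to the nearest integer, and put
\[
\chif=\frac{\chi_*}{1+2\kappa\chi_*}<\frac1{2\kappa}.
\]

\begin{theorem}\label{T:main}
For $d\ge3$ and $0<\eta<1$ there is $J_0(d,\eta)$ with the following property. Fix $b,\delta,\beta>0$ with $J\ge J_0$. Let $L\to\infty$ along any sequence, with $h=h_L$ satisfying
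\[
|h|\le(1-\eta)b,\qquad b\|u\|\le2(1-\eta)\delta,\qquad \limsup\|u\|<\tfrac12 .
\]
If $k$ is the integer nearest to $u$, then
\begin{equation}\label{E:mean}
\br M=nm+\frac{2m_*(k-u)}{1+2\kappa\chi_*}\,A+o(A).
\end{equation}
Moreover $\chi_L(h)\to\chif$, and $(M-\br M)/\sqrt n$ converges in law to a centered normal variable of variance $\chif$.
\end{theorem}

When $b\le4(1-\eta)\delta$ the second condition holds automatically, and \eqref{E:mean} describes a staircase with gently sloping treads. Each time $u$ crosses a half-integer, output rises by about $2m_*A/(1+2\kappa\chi_*)$. At low temperature this is nearly the effect of one full layer of buyers becoming sellers.

\begin{corollary}
Let $d\ge3$, $b\le4(1-\eta)\delta$ and $J\ge J_0(d,\eta)$. On $|h|\le(1-\eta)b$ the functions $\chi_L$ converge to $\chif$ in Lebesgue measure, while their averages over every subinterval converge to $1/(2\kappa)$.
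\end{corollary}

\begin{proof}
Since Theorem \ref{T:main} allows any sequence $h_L$, the convergence is uniform on $\{\|u\|\le\frac12-\zeta\}$ for each small $\zeta>0$. The complement has relative measure $2\zeta+o(1)$. The averages were found after \eqref{E:two}.
\end{proof}

\section{Example: The Balanced Market}\label{S:balanced}

At $h=0$, \eqref{E:V} is the Gibbsian minority game with local competition, and $u=L/2$. If $L$ is odd, no flat slab clears the market. At zero temperature, accepting the imbalance $|M|=A$ costs $bL^{d-2}$ in potential. Removing it with half a layer of sellers breaks $2L^{d-2}$ more edges and costs $4\delta L^{d-2}$. This explains the threshold below.

\begin{theorem}\label{T:parity}
Let $d\ge3$, $0<\eta<1$ and $h=0$. Fix $b,\delta,\beta>0$ with $J$ sufficiently large in terms of $d$ and $\eta$.
\begin{enumerate}
\item[(a)] Along even $L$, for every $b$, we have $\chi_L\to\chif$, and $M/\sqrt n$ is asymptotically centered normal with this variance.
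\item[(b)] Along odd $L$, if $b\le4(1-\eta)\delta$, then $M/A$ converges in law to $\pm m_*/(1+2\kappa\chi_*)$ with equal probabilities, and
\[
\chi_L\sim\left(\frac{m_*}{1+2\kappa\chi_*}\right)^2L^{d-2}.
\]
\item[(c)] Along odd $L$, if $d=3$ and $b\ge4(1+\eta)\delta$, then $\chi_L\to1/(2\kappa)$, and $M/\sqrt n$ is asymptotically centered normal with this variance.
\end{enumerate}
\end{theorem}

In case (c) the half layer is bounded by two steps that slide freely. Only the Cournot term then restrains the output, and the free energy value is restored. The ratio $b/\delta=4$ also occurs in \cite{C}, as a speculated threshold for complete alignment in the plane. The mechanism here is different, since $M/n\to0$ on both sides of the threshold.

\section{Conclusion}

With local competition and nearly rational agents, the free energy does not determine the fluctuations of a market in $d\ge3$. For $b<4\delta$ and moderate demand, nearly all of the response to demand is concentrated in short intervals where a layer of agents changes sides. A measurement of volatility at a typical demand misses these intervals.

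Several cases are not covered. The proof needs rigid interfaces, so it does not apply in the plane. We have not treated $b=4\delta$, the remaining values of $u$ when $b>4\delta$, or the analogue of Theorem \ref{T:parity}(c) for $d\ge4$.

\appendix

\section{Proof of the Slab Estimate}\label{S:A}

Fix $d$ and $\eta$, and put $\theta=\eta/32$. Constants $C,c$ depend only on $d$ and $\eta$. We choose $\eps$ small in terms of these, then $J$ large, and finally let $L\to\infty$. The symbols $O$ and $o$ may depend on $b,\delta,\beta$. Set
\[
\ell=\lceil\ln^2L\rceil,\qquad r=\ell^{-d}/4 .
\]

\subsection{Isoperimetry}

The Bollob\'as--Leader inequality \cite{BL} states that a nonempty $U\subset\Z_L^{d'}$ of density $\varrho\le\frac12$ has edge boundary
\begin{equation}\label{E:BL}
|\partial U|\ge L^{d'-1}\min_{1\le j\le d'}2j\varrho^{1-1/j}.
\end{equation}
In particular $|\partial U|\ge2|U|^{1-1/d'}$ for such sets. Each function in the minimum is concave, nondecreasing, and at least $2$ at $\varrho=\frac14$. So for sets of any density,
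\begin{equation}\label{E:iota}
|\partial U|\ge L^{d'-1}\iota(\varrho),\qquad \iota(t):=\min(8\|t\|,2).
\end{equation}
The function $\iota$ is subadditive on $\mathbb R$.

\begin{lemma}\label{L:stable}
Let $2\le d'\le d$, and let $U\subset\Z_L^{d'}$ have density $\varrho\in[\frac14+\theta,\frac34-\theta]$. Then $|\partial U|\ge2L^{d'-1}$. If $|\partial U|\le(2+\zeta)L^{d'-1}$ with $\zeta\le c$, then all but $C\zeta L^{d'-1}$ edges of $\partial U$ are parallel to one axis.
\end{lemma}

\begin{proof}
Fix an axis. Let $\alpha$ and $1-\alpha'$ be the least and greatest densities of $U$ in the slices normal to it, and let $\Delta=1-\alpha-\alpha'$. At least $2\Delta L^{d'-1}$ boundary edges are parallel to the axis. By \eqref{E:iota}, at least $2(1-\bar\varphi)L^{d'-1}$ lie in slices, where $\bar\varphi$ is the average of $\varphi(t)=(1-4t)_++(4t-3)_+$ over the slice densities. We claim that
\begin{equation}\label{E:deficit}
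\Delta-\bar\varphi\ge\theta\min(\Delta,1-\Delta).
\end{equation}
This is clear if $\Delta=0$. Otherwise convexity gives
\[
\Delta\bar\varphi\le(1-\alpha'-\varrho)(1-4\alpha)_++(\varrho-\alpha)(1-4\alpha')_+ .
\]
If $\alpha'\ge\frac14$, the right side is at most $4(1-\theta)(1-\alpha'-\varrho)(\varrho-\alpha)\le(1-\theta)\Delta^2$. The case $\alpha\ge\frac14$ is symmetric. In the remaining case,
\[
\Delta^2-\Delta\bar\varphi\ge\big[\alpha(3-4\varrho)+\alpha'(4\varrho-1)\big]+\big[(\alpha+\alpha')^2-8\alpha\alpha'\big].
\]
The first bracket is at least $2\min(\alpha,\alpha')$ and at least $4\theta(1-\Delta)$. The second is at least $-\min(\alpha,\alpha')$. This proves \eqref{E:deficit}.

Thus $|\partial U|\ge2L^{d'-1}(1+\theta\min(\Delta,1-\Delta))$. Under the second hypothesis, each axis has $\Delta\le C\zeta$ or $\Delta\ge1-C\zeta$. In the first case $\bar\varphi\le C\zeta$, so at most $C\zeta L^{d'-1}$ boundary edges are parallel to that axis. This cannot hold for every axis, and an axis of the second kind has the required property.
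\end{proof}

Single out an axis as vertical. For a configuration $\omega$ and $y\in\Z_L^{d-1}$, let $N_y$ be the number of plus spins and $v_y$ the number of broken edges in the column over $y$. Put $N=\sum_yN_y$ and $x(\omega)=N/A$, and let $H$ be the number of broken horizontal edges. With $U_t=\{y:N_y\ge t\}$ for $1\le t\le L$, subadditivity gives
\begin{equation}\label{E:H}
H\ge\sum_t|\partial U_t|\ge L^{d-2}\iota(x(\omega)).
\end{equation}
Call $\omega$ \emph{slab-like} if
\[
L/4\le x(\omega)\le3L/4,\qquad |\partial\omega|\le(2+\eps^{d+1})A,\qquad H\le\eps^dA .
\]

\begin{lemma}\label{L:thin}
If $\omega$ is slab-like, there is a set $T\supset\{y:N_y\notin[L/8,7L/8]\}$ with $|\partial T|\le CH/L$ and $|T|\le\eps H/4$.
\end{lemma}

\begin{proof}
By \eqref{E:iota}, $\sum_t\min(|U_t|,A-|U_t|)\le LH/4$. The left side is the total distance of the $N_y$ from a median, so every median lies in $[L/5,4L/5]$. Choose $t\in(L/8,L/6)$ and $t'\in(5L/6,7L/8)$ with $|\partial U_t|,|\partial U_{t'}|\le CH/L$, and take $T=U_t^c\cup U_{t'}$. Both parts have density at most $\frac12$. Hence $|T|\le C(H/L)^{(d-1)/(d-2)}=CH(H/A)^{1/(d-2)}\le\eps H/4$.
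\end{proof}

\subsection{Summing over small contours}

We use the Koteck\'y--Preiss theorem \cite{KP} in the following form. Consider polymers of integer sizes $s\ge1$, each supported on a connected union of at most $s$ unit cubes or faces. Two polymers are compatible when their supports are disjoint. Suppose that at most $C^s$ polymers of size $s$ contain a given vertex, and that the weights are analytic in a parameter and bounded by $e^{-\tau s}$ with $\tau$ large. Then the logarithm of the partition function of any subfamily is a sum of analytic terms, indexed by the clusters (connected collections) in that subfamily. Each term depends only on its cluster. The terms of the clusters through a given vertex with total size at least $j\ge1$ have absolute sum at most $e^{-\tau j/2}$.

Identify each broken edge with its closed dual plaquette. \emph{Contours} are the connected components of $\partial\sigma$. A contour is \emph{small} if its sup-norm diameter is at most $\ell$, and a configuration is \emph{reduced} if it has no small contour. Flipping the interiors of all small contours of $\sigma$ gives a reduced configuration $\bar\sigma$. For reduced $\omega$ put
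\[
\Xi_\lambda(\omega)=\sum_{\sigma:\,\bar\sigma=\omega}e^{-J|\partial\sigma|+\lambda M(\sigma)},
\]
and extend this additively to sets of reduced configurations.

The usual Pirogov--Sinai resummation \cite[Chapter 7]{FV} writes $\Xi_\lambda(\omega)$ as $e^{-J|\partial\omega|+\lambda M(\omega)}$ times the partition function of disjoint small contours avoiding $\partial\omega$. A contour $\gamma$ lying where $\omega=\pm1$ has weight $e^{-J|\gamma|}Z_\gamma(\mp\lambda)/Z_\gamma(\pm\lambda)$, where $Z_\gamma(\lambda)$ is the plus partition function of its interior in the field $\lambda$. The interior has at most $\ell^d$ sites. For complex $|\lambda|\le r$ we thus have $|Z_\gamma(\lambda)/Z_\gamma(0)-1|\le e^{1/4}-1$, and the weight is at most $2e^{-J|\gamma|}$ in modulus.

Group the cluster terms by the connected set $D$ of sites whose unit cubes meet the cluster. A cluster avoids $\partial\omega$ exactly when $\omega$ takes a constant value $\omega_D$ on $D$. Hence, for some $a=a(d)\in(0,\frac12]$,
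\[
\ln\Xi_\lambda(\omega)=-J|\partial\omega|+\lambda M(\omega)+\sum_{D:\ \omega\text{ constant on }D}\phi(D,\omega_D\lambda),
\qquad|\phi(D,\lambda)|\le e^{-2aJ|D|},
\]
where $\phi$ is invariant under the symmetries of the torus.

Let $p(\lambda)=\lambda+\sum_{D\ni0}\phi(D,\lambda)/|D|$. It is analytic and bounded by $1$ for $|\lambda|\le r$. Taking $\omega\equiv1$ shows that $np'(0)$ and $np''(0)$ are the mean and variance of $M$ in the plus gas of small contours. The one- and two-point functions of this gas and of the infinite-volume plus phase have cluster expansions \cite[Section 5.7.4]{FV} that share all terms of size at most $\ell$. They therefore differ by $O(e^{-\ell})$, and
\begin{equation}\label{E:p}
p'(0)=m_*+O(1/n),\qquad p''(0)=\chi_*+o(1).
\end{equation}

Next we make the surface terms positive, by a device familiar from the planar theory (see for example \cite{IST}). If a connected set $D$ contains $j\ge1$ broken edges of $\omega$, put
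\[
\psi(D,\omega,\lambda)=2je^{-2aJ|D|}-\frac1{|D|}\sum_{i\in D}\phi(D,\omega_i\lambda),\qquad g=e^\psi-1 .
\]
Then $g$ depends on $\omega$ only through $\omega|_D$, is positive for real $\lambda$, and satisfies $|g|\le e^{-aJ|D|}$. Cauchy's estimate gives $|\partial_\lambda\ln g|\le2/r$ at $\lambda=0$. Let $J'=J+2\sum_De^{-2aJ|D|}\le J+1$, the sum being over connected sets containing a fixed edge.

A \emph{decorated configuration} $X=(\omega,\cD)$ consists of a reduced $\omega$ and a family $\cD$ of connected sets, each containing a broken edge. Expanding $\prod_D(1+g)$ gives
\begin{equation}\label{E:w}
\Xi_\lambda(\omega)=\sum_{\cD}w_\lambda(\omega,\cD),\qquad
w_\lambda(X)=e^{-J'|\partial\omega|+Np(\lambda)+(n-N)p(-\lambda)}\prod_{D\in\cD}g(D,\omega,\lambda).
\end{equation}
For real $\lambda$ we also have the crude bounds
\begin{equation}\label{E:crude}
\Xi_\lambda(\omega)\le e^{-(J-1)|\partial\omega|+Np(\lambda)+(n-N)p(-\lambda)},
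\qquad\sum_{\omega\text{ reduced}}e^{-C|\partial\omega|}\le3 .
\end{equation}
The second holds because every contour of $\omega$ has more than $\ell$ plaquettes.

\subsection{Walls and skeletons}

Identify each $y\in\Z_L^{d-1}$ with a closed unit cube, called a \emph{cell}. Let $K(X)$ be the union of the cells with $v_y\ne2$, the cells whose columns meet a member of $\cD$, and the common faces of adjacent cells whose columns differ. The connected components of $K(X)$ are the \emph{walls}. The size
\[
s(X)=H+\sum_y|v_y-2|+\sum_{D\in\cD}|D|
\]
splits into a sum of sizes $s(W)$ of the walls, and $W$ consists of at most $s(W)$ cells and faces. A wall is \emph{small} if $s(W)\le\ell$, and \emph{large} otherwise. Off $K(X)$ the column is locally constant and has two broken edges, so $\partial\omega$ consists there of two horizontal sheets. If there are no walls, $X$ is \emph{flat}.

A wall with $s(W)<L/3$ lifts to $\mathbb R^{d-1}$. Its \emph{hull} is its union with its bounded complementary components. Hulls of distinct walls are nested or disjoint. By the Mayer--Vietoris sequence, a thin neighborhood of $W$ meets each complementary component in a connected set, called a \emph{collar}. The column is constant on each collar, and its value on the exterior collar is the \emph{outer column} of $W$. To \emph{erase} the hull is to fill it with the outer column and delete the decorations over it.

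Call a column \emph{thick} if $N_y\in[L/10,9L/10]$. A small contour has an even number of horizontal plaquettes in each column, all within distance $\ell$ of each other. It therefore cannot project into a collar whose column is thick. All the operations below cut and paste along such collars, so none creates a small contour.

Let $W$ be a small wall whose outer column has $N_y\in[L/9,8L/9]$. Define $X_W$ by retaining the data over $W$ and filling each complementary component with the column of its collar. Each column of $X_W$ differs from the outer column at no more than $\ell$ sites, so it is thick. Every contour of $X_W$ contains one of the two exterior sheets, since otherwise it would be small. Thus all plaquettes and decorations lie within distance $2\ell+1$ of these two sheets, and the two groups can be moved vertically, independently of each other. We call $X_W$, modulo these moves, a \emph{standard wall}, and denote it by $W$ again.

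Let $\nu(W)$ be the change in $N$, and $z_\lambda(W)$ the ratio of the weights $w_\lambda$, on passing from the flat configuration with the outer column to $X_W$. Neither depends on the positions of the sheets. A horizontal lattice line containing a changed spin has a broken edge and at most $s(W)$ changed spins, so $|\nu(W)|\le s(W)^2$. The Schwarz lemma gives $|p(\lambda)-p(-\lambda)|\le2|\lambda|/r$. Since $X_W$ has no constant column,
\begin{equation}\label{E:z}
|z_\lambda(W)|\le e^{-aJs(W)/2}\qquad\text{for complex }|\lambda|\le r/(2\ell).
\end{equation}
Let $\Theta(\lambda)=\sum\prod_Wz_\lambda(W)$, summed over families of standard walls with disjoint supports.

A \emph{patch} is a small wall whose hull contains only small walls and whose outer column has $N_y\in[L/8,7L/8]$. Over its hull, $N_y$ differs from the outer value by at most $\ell^2$. Erasing the maximal hulls of patches of $X$ produces a decorated configuration $S(X)$ with no patches. This does not increase $H$ or $|\partial\omega|$, and it changes $x$ by at most $\ell^2$. A \emph{skeleton} is a slab-like decorated configuration $S$ with no patches, and its \emph{fiber} is $\{X:S(X)=S\}$. A nonflat skeleton has $s(S)>\ell$, since otherwise each of its walls would be a patch.

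Erasing walls one at a time, from the inside out, shows that on the fiber of $S$
\begin{equation}\label{E:factor}
w_\lambda(X)=w_\lambda(S)\prod_Wz_\lambda(W),\qquad N(X)=N(S)+\sum_W\nu(W),
\end{equation}
where $W$ runs over the erased standard walls. These have disjoint supports, and their hulls avoid $K(S)$. They determine $X$, which is recovered by inserting them from the outside in. If all columns of $S$ have $N_y\in[L/8,7L/8]$, this insertion works for every such family. The fiber then has total weight $w_\lambda(S)\Theta_S(\lambda)$, where $\Theta_S$ is $\Theta$ restricted to walls whose hulls avoid $K(S)$. For real $\lambda$, positivity shows that every fiber has weight at most $w_\lambda(S)\Theta(\lambda)$.

\begin{lemma}\label{L:count}
There are at most $C^s$ skeletons of size $s>\ell$, and at most $C^s$ standard walls of size $s$ containing a given vertex.
\end{lemma}

\begin{proof}
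We first count the sets $K=K(S)$. Mark the vertices of the cells of $T$ from Lemma \ref{L:thin}, and one vertex of each large wall. There are at most $Cs$ marks. Since $\partial T$ determines $T$, they can be chosen in at most $L^{Cs/L+Cs/\ell}\le C^s$ ways. There are no patches, so a wall made of $j$ cells and faces comes within distance $j$ of a mark. For each mark there are at most $C^j$ such connected sets. Give each the weight $e^{-C'j}$ with $C'$ large. All families of them then have total weight at most $e^{Cs}$, so there are at most $C^s$ choices of $K$.

Next we bound the number of contours. At most six have more than $A/2$ plaquettes. Take any other contour, with $j$ vertical plaquettes, and let $B_t$ be its set of horizontal plaquettes at height $t$. Each boundary face of $B_t$ belongs to a vertical plaquette of the contour, so $\sum_t|\partial B_t|\le2j$. By \eqref{E:BL}, $|B_t|\le|\partial B_t|^2$. Hence $\ell<j+4j^2$. There are thus at most $6+Cs/\ln L$ contours, and one root plaquette for each can be specified in at most $C^s$ ways.

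Let $P$ consist of the plaquettes of $\partial\omega$ whose projections meet $K$, and take the roots in $P$. Then $|P|\le Cs$, and $K$ and $P$ determine $\omega$ up to sign. Given $K$, define a graph on all plaquettes as follows. Join plaquettes that intersect. In each component of the complement of $K$, list the cells touching $K$ in a fixed order, and join horizontal plaquettes of equal height over consecutive cells. This graph has bounded degree. Each contour meets $P$ in a connected set of this graph, because an excursion outside $P$ stays in one horizontal sheet over one component. So there are at most $C^s$ choices of $P$. Each decoration is a connected set containing an edge dual to a plaquette of $P$, which leaves at most $C^s$ choices of $\cD$.

For a standard wall, $K$ is a connected set through the given vertex, and the two exterior sheets supply the roots. The same count applies.
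\end{proof}

\subsection{The weight of a slab}

By \eqref{E:z} and Lemma \ref{L:count}, $\ln\Theta$ is analytic and bounded by $A$ for $|\lambda|\le r/(2\ell)$. It is even, by spin-flip symmetry. For $x\in[0,L]$ define
\[
G_x(\lambda)=-2J'A+xAp(\lambda)+(L-x)Ap(-\lambda)+\ln\Theta(\lambda),\qquad G=G_x(0).
\]
The number $G$ does not depend on $x$. By \eqref{E:p} and Cauchy's estimates, uniformly in $x$ and real $|\lambda|\le L^{-1/2}$,
\begin{equation}\label{E:G}
G_x'(0)=m_*(2x-L)A+O(1),\qquad G_x''(\lambda)=n(\chi_*+o(1)).
\end{equation}
In the same range, $\partial_xG_x(\lambda)$ has the sign of $\lambda$ and modulus at most $2|\lambda|A$.

In a skeleton $S$ the constant columns lie in $T$, so $|\partial\omega|-2A\ge(1-\eps)H+\sum_y|v_y-2|$. For real $\lambda$ this gives
\begin{equation}\label{E:skel}
\begin{aligned}
w_\lambda(S)\Theta(\lambda)e^{-G_{x(S)}(\lambda)}
&\le e^{-(1-\eps)JH-aJ(s(S)-H)}\\
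&\le e^{-(1-2\eps)JH-\eps Js(S)}.
\end{aligned}
\end{equation}
By Lemma \ref{L:count}, the sum of $e^{-\eps Js(S)}$ over nonflat skeletons is at most $e^{-\ell}$.

Call $x$ \emph{central} if $x/L\in[\frac14+2\theta,\frac34-2\theta]$. For a central integer $k$, let $\cE_k$ be the set of reduced $\omega$ with $|x(\omega)-k|\le\frac14$. Let $\cE_*$ be the set of reduced $\omega$ with $x(\omega)$ central and $\|x(\omega)\|>\frac14$.

\begin{proposition}\label{P:slab}
Uniformly in real $|\lambda|\le4J(1-8\eps)/L$, central integers $k$, and $x_0\in[0,L]$,
\begin{align}
\Xi_\lambda(\cE_k)&=(1+o(1))\,dL\,e^{G_k(\lambda)},\label{E:slab}\\
\Xi_\lambda\big(\cE_*\cap\{\lambda(x-x_0)\le0\}\big)&\le\exp\big(G_{x_0}(\lambda)-2J(1-10\eps)L^{d-2}\big).\label{E:between}
\end{align}
\end{proposition}

\begin{proof}
Consider $X=(\omega,\cD)$ with $x(\omega)/L\in[\frac14+\theta,\frac34-\theta]$. If $|\partial\omega|\le(2+\eps^{d+1})A$, Lemma \ref{L:stable} shows that $\omega$ is slab-like for exactly one choice of vertical axis. With this choice, $S=S(X)$ is a skeleton. Call $X$ \emph{exceptional} if $|\partial\omega|>(2+\eps^{d+1})A$ or $|x(\omega)-x(S)|>\eps$. We claim that
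\begin{equation}\label{E:exc}
\sum_{X\text{ exceptional}}w_\lambda(X)e^{-G_{x(\omega)}(\lambda)}\le e^{-\eps A/(3\ell)}.
\end{equation}
The first kind contributes at most $e^{-A}$, by \eqref{E:crude} and $\Theta\ge1$. For the second kind, positivity and \eqref{E:z} give
\[
\sum\prod_Wz_\lambda(W)e^{|\nu(W)|/\ell}
\le\Theta(\lambda)\exp\sum_Wz_\lambda(W)\big(e^{|\nu(W)|/\ell}-1\big)
\le\Theta(\lambda)e^{\eps A/(2\ell)}.
\]
So the families with $|\sum_W\nu(W)|>\eps A$ have weight at most $\Theta(\lambda)e^{-\eps A/(2\ell)}$. Also $G_{x(\omega)}-G_{x(S)}=O(\ell^2L^{d-2})=o(A/\ell)$. Summing over $S$ with \eqref{E:skel} proves \eqref{E:exc}. Since $\ell^2L^{d-2}=o(A/\ell)$, exceptional terms are negligible in the rest of this proof.

Suppose $\omega\in\cE_k$ and $X$ is not exceptional. Then $|x(S)-k|\le\frac14+\eps$, and \eqref{E:H} gives $H(S)\ge8L^{d-2}|x(S)-k|/(1+4\eps)$. Consequently
\[
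G_{x(S)}(\lambda)-G_k(\lambda)\le8J(1-8\eps)L^{d-2}|x(S)-k|\le(1-2\eps)JH(S).
\]
By \eqref{E:skel}, nonflat skeletons contribute at most $de^{G_k(\lambda)-\ell}$. A flat skeleton must have thickness $k$. There are $L$ of these for each axis, and each fiber has weight exactly $e^{G_k(\lambda)}$. The nonexceptional members of these fibers are distinct and have $\omega\in\cE_k$. This proves \eqref{E:slab}.

A nonexceptional term in \eqref{E:between} has $\|x(S)\|\ge\frac14-\eps$. So $S$ is nonflat and $H(S)\ge2(1-4\eps)L^{d-2}$. Moreover $G_{x(S)}(\lambda)\le G_{x_0}(\lambda)+8\eps JL^{d-2}$. Now sum \eqref{E:skel}.
\end{proof}

\section{Solution of the Flat Regimes}\label{S:B}

Let $Z(\cE)$ be the total weight \eqref{E:weight} of $\{\sigma:\bar\sigma\in\cE\}$. For real $\lambda$ and $\mu=nm-n\lambda/(2\kappa)$,
\begin{equation}\label{E:square}
-\frac\kappa n(M-nm)^2=\lambda(M-nm)+\frac{n\lambda^2}{4\kappa}-\frac\kappa n(M-\mu)^2 .
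\end{equation}
In particular
\begin{equation}\label{E:tilt}
Z(\cE)\le e^{n\lambda^2/(4\kappa)-\lambda nm}\,\Xi_\lambda(\cE),
\end{equation}
and we may choose a different $\lambda$ for each $\cE$. Put
\[
\Psi_x(\lambda)=G_x(\lambda)-G+\frac{n\lambda^2}{4\kappa}-\lambda nm,\qquad
\kappa'=\frac{\kappa}{1+2\kappa\chi_*}.
\]
By \eqref{E:G}, $\Psi_x'(0)=2m_*(x-u)A+O(1)$ and $\Psi_x''=(1+o(1))n/(2\kappa')$. Thus, uniformly in $x$ and bounded $t$,
\begin{equation}\label{E:Psi}
\Psi_x(t/L)=L^{d-2}\left(2m_*(x-u)t+\frac{t^2}{4\kappa'}+o(1)\right).
\end{equation}

If $|h|\le(1-\eta)b$ and $J$ is large, then $u/L\in[\frac14+4\theta,\frac34-4\theta]$. A noncentral $x$ therefore has $|x-u|\ge2\theta L$. Apply \eqref{E:crude} and \eqref{E:tilt} with $\lambda=\pm L^{-1/2}$, of sign opposite to $x-u$. This gives
\begin{equation}\label{E:far}
Z(x\text{ is not central})\le e^{G-cA\sqrt L}.
\end{equation}

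\begin{proof}[Proof of Theorem \ref{T:main}]
The derivative $\Psi_k'$ has a zero
\[
\lambda_k=\big(-4\kappa'm_*(k-u)+o(1)\big)/L .
\]
The hypothesis reads $\kappa\|u\|\le(1-\eta)J$, so $L|\lambda_k|\le4J(1-\eta)+o(1)$. Take $\eps<\eta/20$. Since $\sqrt n/L\to\infty$, Proposition \ref{P:slab} applies at $\lambda_k+t/\sqrt n$ for each fixed $t$.

Use $\lambda=\lambda_k$ in \eqref{E:square}. Then $\mu=G_k'(\lambda_k)$, and $\mu$ has the form \eqref{E:mean}. Put $\xi=(M-\mu)/\sqrt n$. Under the probability measure proportional to $e^{-J|\partial\sigma|+\lambda_kM}$ on $\{\bar\sigma\in\cE_k\}$, the moment generating function of $\xi$ is, by \eqref{E:slab} and \eqref{E:G},
\[
(1+o(1))\exp\left(G_k(\lambda_k+t/\sqrt n)-G_k(\lambda_k)-t\mu/\sqrt n\right)\longrightarrow e^{\chi_*t^2/2}.
\]
By \eqref{E:square}, reweighting this measure by $e^{-\kappa\xi^2}$ gives the Gibbs measure conditioned on $\bar\sigma\in\cE_k$. Under the latter, $\xi$ therefore converges in law and in all moments to a centered normal variable of variance $(\chi_*^{-1}+2\kappa)^{-1}=\chif$. We also obtain
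\begin{equation}\label{E:Zk}
\ln Z(\cE_k)=G-\big(4\kappa'm_*^2\|u\|^2+o(1)\big)L^{d-2}.
\end{equation}

It remains to discard the other configurations. There is a fixed $\zeta>0$, with $4\kappa'\zeta\le\eta J$, such that $|k'-u|\ge\|u\|+\zeta$ for all integers $k'\ne k$ and large $L$. For central $k'$ use \eqref{E:slab}, \eqref{E:tilt} and \eqref{E:Psi}, with $|t|=4\kappa'm_*(\|u\|+\zeta)$ and $t$ of sign opposite to $k'-u$. The result is
\[
\ln Z(\cE_{k'})\le G-\big(4\kappa'm_*^2(\|u\|+\zeta)^2+o(1)\big)L^{d-2}.
\]
For $\cE_*$ use \eqref{E:between} at $\lambda=0$, noting that
\[
4\kappa'm_*^2\|u\|^2\le2\kappa\|u\|\le2J(1-\eta)<2J(1-10\eps).
\]
Together with \eqref{E:far} and \eqref{E:Zk}, these bounds show that $\bar\sigma\notin\cE_k$ has Gibbs probability exponentially small in $L^{d-2}$. Since $|M|\le n$, this event affects neither the limit law nor the limiting moments.
\end{proof}

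\begin{proof}[Proof of Theorem \ref{T:parity}(a) and (b)]
Part (a) is Theorem \ref{T:main} with $\|u\|=0$, where $\br M=0$ by symmetry. In part (b) we have $\|u\|=\frac12$ and $\kappa\|u\|\le(1-\eta)J$. The preceding proof applies to each of $k=u\pm\frac12$, and every other integer is at distance at least $\frac32$ from $u$. These two classes have equal weight by spin-flip symmetry, and in them $\mu/A\to\pm m_*/(1+2\kappa\chi_*)$. The limit law and the variance follow.
\end{proof}

\section{Solution of the Half-Filled Layer}

We prove Theorem \ref{T:parity}(c). Here $d=3$, $A=L^2$, $u=L/2$ is a half-integer, and $\kappa\ge2J(1+\eta)$. Since $J\chi_*\to0$ as $J\to\infty$, we may assume $\kappa'\ge2J(1+\eta/2)$. A quantity is called \emph{negligible} if it is $O(L^{-j})$ for every $j$.

\subsection*{Step 1: the layer is about half full}
Let $\cM=\{\omega:|x(\omega)-u|\le\frac1{16}\}$. For each $\cE_k$, take $|t|=4J(1-8\eps)$ in \eqref{E:Psi}, with sign opposite to $k-u$. This bounds $(\ln Z(\cE_k)-G)/L$ by
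\[
-4Jm_*(1-8\eps)+\frac{2J}{1+\eta/2}+o(1).
\]
On the two sides of $\cM$ in $\cE_*$, use \eqref{E:between} with $x_0=u\pm\frac1{16}$ and $t=\mp J/2$. The corresponding bound is $-2J(1-10\eps)-m_*J/16+J/32+o(1)$. With \eqref{E:far}, for small $\eps$ and large $J$,
\begin{equation}\label{E:out}
Z(\cM^c)\le e^{G-(2+\eps)JL}.
\end{equation}

Expand $\Xi_0(\cM)$ by \eqref{E:w}. A nonexceptional term has $|x(S)-u|\le\frac1{16}+\eps$, so $H(S)\ge2L$. The first line of \eqref{E:skel} bounds the weight of its fiber by $e^{G-2(1-\eps)JL-aJ(s(S)-2L)}$. Put $\eps_1=4\eps/a$. By Lemma \ref{L:count} and \eqref{E:exc}, the terms that are exceptional or have $s(S)>(2+\eps_1)L$ have total weight at most $e^{G-(2+\eps)JL}$.

\subsection*{Step 2: there are two steps}
Let $\cS$ be the set of skeletons, for any vertical axis, with $|x(S)-u|\le\frac18$ and $s(S)\le(2+\eps_1)L$. For $S\in\cS$ put $a_t=\min(|U_t|,A-|U_t|)$. Then $\sum_ta_t\ge A\|x(S)\|\ge3A/8$. If $|\partial U_t|<2L$, then \eqref{E:BL} gives $a_t\le|\partial U_t|^2/16$. Were this so for all $t$, we would have $\sum_ta_t\le(2+\eps_1)A/8$, a contradiction.

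Hence one level set $U=U_{k+1}$ has $|\partial U|\ge2L$, and the others have total boundary at most $\eps_1L$. Their values $a_t$ sum to at most $\eps_1^2A$. So $U$ has density within $\frac18+\eps_1^2$ of $\frac12$, and
\begin{equation}\label{E:profile}
\sum_y|N_y-k-\mathbf 1_U(y)|\le\eps_1^2A,\qquad k=u-\tfrac12,\qquad \max_y|N_y-u|\le\eps_1L+1 .
\end{equation}

By Lemma \ref{L:stable} with $d'=2$, all but $C\eps L$ edges of $\partial U$ are parallel to one axis, say the first. Call the lines $\{y_1=\text{const}\}$ \emph{rows}. At most $C\eps L$ rows meet both $U$ and its complement. A row inside $U$ adjoins a row outside $U$ in at most two places. Also $K(S)$ has at most $\eps_1L$ cells and faces besides those of $\partial U$. Therefore all but $C\eps L$ rows are \emph{clean}, meaning that their cells do not touch $K(S)$.

There are clean rows both inside and outside $U$. Between consecutive clean rows of opposite types, $\partial U$ contains a curve winding around the torus, of length at least $L$. There are thus exactly two changes of type. We obtain two distinct winding walls, the \emph{steps}, each of size at least $L$. All other walls have total size at most $\eps_1L$.

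Let $\cS^\circ\subset\cS$ consist of the skeletons with no other walls, and put
\[
\Pi=\sum_{S\in\cS^\circ}w_0(S)\Theta_S(0).
\]
Two straight steps with no decorations give, by the cluster expansion of $\Theta_S/\Theta$,
\[
\Pi\ge e^{G-2JL-CL}.
\]
The errors in Step 1 are therefore negligible relative to $\Pi$.

Take $S\in\cS$ with $|x(S)-u|\le\frac1{16}+\eps$, and erase the hulls of all walls other than the steps. This changes $x$ by at most $\eps_1^2$, by the argument used to bound $\nu$. So it gives some $S^\circ\in\cS^\circ$, and $\Theta_S(0)\le\Theta_{S^\circ}(0)$. The complement of $K(S^\circ)$ has at most $CL$ components. For each of them, transfer the hulls erased there to the flat configuration that has the column of that component. This gives a skeleton $S'$, whose weight relative to the flat one is at most $e^{-aJs(S')}$, since there are no constant columns. These skeletons and $S^\circ$ determine $S$, and the relative weights multiply. By Lemma \ref{L:count}, the sum of $w_0(S)/w_0(S^\circ)$ over $S\ne S^\circ$ with a given image $S^\circ$ is at most $(1+e^{-\ell})^{CL}-1$, which is negligible.

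Define a probability measure $\mathbb P$ as follows. Choose $S\in\cS^\circ$ and $X=(\omega,\cD)$ in its fiber with probability $w_0(X)/\Pi$. Then choose $\sigma$ with $\bar\sigma=\omega$ with probability $e^{-J|\partial\sigma|}/\Xi_0(\omega)$. Let $f(\xi)$ be $e^{it\xi-\kappa\xi^2}$ with $t$ real, or $\xi^2e^{-\kappa\xi^2}$. We have shown that $\Xi_0(\cM)\le2\Pi$ and that
\begin{equation}\label{E:reduce}
\frac1\Pi\sum_\sigma e^{-J|\partial\sigma|}f(M/\sqrt n)
=\mathbb E\big[f(M/\sqrt n)\mathbf 1_{\cM}\big]+\text{negligible}.
\end{equation}

\subsection*{Step 3: the steps slide freely}
For $S\in\cS^\circ$ the clean rows form two intervals, each with at least $L/3$ rows. By \eqref{E:profile} their thicknesses are $k$ and $k+1$. Consider the step at which the thickness drops as $y_1$ increases, and translate it by one unit along the first axis. This preserves $s(S)$ and $w_0(S)$ and increases $N(S)$ by $L$. The move and its inverse stay in $\cS^\circ$ as long as $|x-u|\le\frac18$. So $\cS^\circ$ splits into chains. Along each chain, $M(S)=2A(x(S)-u)$ runs through a progression of spacing $2L$ filling $[-A/4,A/4]$.

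The hull of a standard wall meets a step only if the wall itself does. Thus $\ln\Theta(0)-\ln\Theta_S(0)$ is the sum of the terms of the clusters meeting a step. The sum for each step separately is translation invariant. Clusters meeting both have size at least $L/3$ and contribute $O(e^{-L})$. Hence, conditionally on the chain, the law of $S$ under $\mathbb P$ is uniform up to a factor $1+O(e^{-L})$.

\subsection*{Step 4: from the skeleton to the output}
Let
\[
\bar M(\omega)=\partial_\lambda\ln\Xi_\lambda(\omega)\big|_{\lambda=0},\qquad
Y(X)=\partial_\lambda\ln w_\lambda(X)\big|_{\lambda=0},\qquad R=M(\sigma)-\bar M(\omega).
\]
We compare $\bar M(\omega)$ with $m_*M(S)$ in three stages.

First, $Y(S)=m_*M(S)+O(L/r)$, by \eqref{E:p}, \eqref{E:w} and $s(S)\le3L$.

Second, \eqref{E:factor} gives $Y(X)-Y(S)=\sum_WY(W)$, where $Y(W)=\partial_\lambda\ln z_\lambda(W)|_{\lambda=0}$ has modulus at most $4s(W)/r$. The spin flip preserves the support of $W$ and $z_0(W)$, and it reverses the sign of $Y(W)$. So $\ln\mathbb E[e^{t\sum_WY(W)}\mid S]$ is even in $t$. By the cluster expansion it is analytic and at most $CA$ in modulus for $|t|\le r/4$. It is therefore at most $C$ at $t=\pm r/L$. Thus $|Y(X)-Y(S)|>L^{5/4}$ has negligible probability.

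Third, fix $\omega$ and sample $\cD$ with weight $w_0(\omega,\cD)$, without any restriction. The sets $D$ then occur independently, with probabilities $g/(1+g)$, and $Y(X)$ has mean $\bar M(\omega)$. Its independent summands are bounded by $2/r$ and have total variance at most $C|\partial\omega|/r^2$. On the support of $\mathbb P$ we have $|\partial\omega|\le C\ell A$. Bernstein's inequality and $\Xi_0(\cM)\le2\Pi$ show that $\cM\cap\{|Y(X)-\bar M(\omega)|>L^{5/4}\}$ has negligible $\mathbb P$-probability.

It follows that on $\cM$, outside an event of negligible probability,
\begin{equation}\label{E:close}
|M(\sigma)-\tilde M|\le3L^{5/4},\qquad \tilde M:=m_*M(S)+R .
\end{equation}

The function $\sum_D\psi(D,\omega,\lambda)$ is analytic and bounded by $|\partial\omega|\le C\ell A$ for $|\lambda|\le r$. Hence $\partial_\lambda^2\ln\Xi_\lambda(\omega)=n(\chi_*+o(1))$ for real $|\lambda|\le L^{-1/2}$. The conditional moment generating function of $R/\sqrt n$ given $X$ therefore tends to $e^{\chi_*t^2/2}$, uniformly in $X$. So the functions
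\[
f_S(\xi)=\mathbb E\big[f(\xi+R/\sqrt n)\mid S\big]
\]
converge, uniformly in $S$ and $\xi$, to the convolution of $f$ with a normal density. They are also uniformly $O(1/(1+\xi^2))$. By Step 3, the average of $f_S(m_*M(S)/\sqrt n)$ over a chain is a Riemann sum of mesh $2m_*L^{-1/2}$, divided by the length $m_*\sqrt L/2$ of its range, up to a factor $1+o(1)$ in each term. Thus
\begin{equation}\label{E:riemann}
\mathbb Ef(\tilde M/\sqrt n)=\frac2{m_*\sqrt L}\left(\int f(\xi)\,d\xi+o(1)\right).
\end{equation}
The same argument gives $\mathbb E(1+\tilde M^2/n)^{-1}=O(L^{-1/2})$. By \eqref{E:close} and the decay of $f'$, replacing $M$ by $\tilde M$ on the right of \eqref{E:reduce} therefore costs $O(L^{-3/4})$.

Off $\cM$ we have $|x(S)-u|\ge\frac1{32}$ and $|R|\le L^{7/4}$, except with negligible probability, by \eqref{E:exc} and Chernoff's bound. There $f(\tilde M/\sqrt n)$ is negligible, so the indicator in \eqref{E:reduce} may be dropped. The left side of \eqref{E:reduce} thus has the asymptotics \eqref{E:riemann}. Dividing by the case $f(\xi)=e^{-\kappa\xi^2}$ gives
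\[
\br{e^{itM/\sqrt n}}\to e^{-t^2/(4\kappa)},\qquad \br{M^2}/n\to\frac1{2\kappa}.
\]
Since $\br M=0$, this proves Theorem \ref{T:parity}(c). \qed

\end{document}
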